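# Lower Bounds on Gröbner Bases in the Sum-of-Squares Approach to Vizing's Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaar, Krenn, Margulies and Wiegele search for sum-of-squares certificates for Vizing's conjecture modulo an ideal determined by the orders $n_G,n_H$ and the domination numbers $k_G,k_H$ of two graphs. The ideal has $N=\binom n2$ Boolean variables, where $n=n_G+n_H$, and their method relies on a Gröbner basis of it. We prove that if $k_G,k_H\ge4$ and $k_G+k_H=o(n)$, then for every monomial order the reduced Gröbner basis has $2^{(1-o(1))N}$ elements and degree $(1-o(1))N$. These values match the trivial upper bounds.

For fixed domination numbers and $n_G=n_H$ we obtain a dichotomy. The basis has $2^{O(n)}$ elements in the known case $k_G=k_H=1$, and $2^{\Theta(n^2)}$ elements in every other case. In those other cases it is NP-hard even to decide whether a given monomial is reduced. The bounds concern the method and do not exclude the existence of certificates.

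## 1 Introduction

Gaar, Krenn, Margulies and Wiegele [6, 7] turned Vizing's conjecture into a sequence of semidefinite programs. For each choice of orders and domination numbers they define an ideal $I_{\rm sos}$, and they ask whether a certain linear polynomial is a sum of squares modulo this ideal. A Gröbner basis is used twice: to set up the program, and to verify the certificate that comes out of it. The authors propose carrying the computations further. Gaar and Siebenhofer [8] later determined the basis explicitly when both domination numbers are $1$. It is natural to hope that a good monomial order, or a similar explicit description, will take the method to larger domination numbers.

We show how little can be gained in this way. Suppose that both domination numbers are at least $4$ and are small compared with the total number of vertices. Then all but $o(N)$ of the $N$ variables can be prescribed to occur or not to occur in a leading monomial of the reduced basis, and every such prescription is met, whatever the monomial order. The basis therefore has $2^{(1-o(1))N}$ elements. For factors of equal order, this is about the *square* of the cost of testing the conjecture on the same class by exhaustive search.

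The obstacle already appears in the main family of [6], where the first factor has no edges. If the second factor has domination number $n_H-j\ge4$, then every Gröbner basis has at least $2^{(1/2-o(1))j^2}$ elements, although the certificates conjectured in [6] have degree only $j$. We also show that, for fixed domination numbers and factors of equal order, the case treated in [8] is the only one with a basis of size $2^{o(n^2)}$.

Section 2 collects definitions and earlier work. Section 3 relates leading monomials to the extension of partially specified graphs and states the main theorem, which is proved in Section 4. Section 5 treats small domination numbers, and Section 6 concludes.

## 2 Background and Definitions

### 2.1 Definitions from Graph Theory

A vertex *dominates* itself and its neighbours. The *domination number* $\gamma(G)$ is the least number of vertices that together dominate all of $G$. In the Cartesian product $G\Box H$, the vertices $gh$ and $g'h'$ are adjacent if $g=g'$ and $hh'$ is an edge, or if $h=h'$ and $gg'$ is an edge. The vertices with a given first coordinate form a *row*, and those with a given second coordinate form a *column*. Vizing [17] conjectured that $\gamma(G\Box H)\ge\gamma(G)\gamma(H)$.

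Fix disjoint sets $V_G,V_H$ of sizes $n_G,n_H$, and subsets $D_G\subseteq V_G$, $D_H\subseteq V_H$ of sizes $k_G,k_H\ge1$. Let $\mathcal G$ be the class of graphs on $V_G$ in which $D_G$ is a dominating set of minimum size, and define $\mathcal H$ in the same way. Neither class is empty, as a star together with isolated vertices shows. We write
$$O_G=V_G\setminus D_G,\quad O_H=V_H\setminus D_H,\quad j_G=|O_G|,\quad j_H=|O_H|,$$
$$n=n_G+n_H,\qquad j=j_G+j_H .$$
Logarithms are to base $2$.

### 2.2 Historical Notes

Vizing's inequality holds up to a factor $1/2$ by Clark and Suen [3], a constant recently improved by Steiner [14]. It holds in full when one factor has domination number at most $3$ [15]. Our assumption $k_G,k_H\ge4$ thus removes only settled cases.

Two earlier papers are closest to ours. Margulies and Hicks [12] describe a universal Gröbner basis of a different domination ideal, in which no dominating set is fixed, in terms of domination-critical graphs. Gaar and Siebenhofer [8] find the reduced basis of $I_{\rm sos}$ for $k_G=k_H=1$, which has $2^{O(n)}$ elements. We know of no earlier lower bound for $I_{\rm sos}$ with larger domination numbers.

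Boolean ideals with exponentially large bases have been constructed before [9], and hardness results are known for colouring ideals [5]. There one is free to choose the ideal or the input graph. Here the four parameters determine the ideal, so the hard instances have to be found among its monomials.

### 2.3 The Ideal and Its Gröbner Bases

Take variables $e_{gg'}$ and $e_{hh'}$ for the possible edges of the factors, and $x_{gh}$ for the vertices of the product. We identify these $N=\binom n2$ variables with the two-element subsets of $V_G\cup V_H$. For a set $T$ of variables, $z^T$ denotes their product.

The ideal $I_{\rm sos}$ of [6], over a subfield of $\mathbb R$, is generated by $z^2-z$ for each variable $z$, by
$$\prod_{g'\in D_G}(1-e_{gg'})\quad(g\in O_G),\qquad \prod_{g'\in V_G\setminus S}\ \sum_{g\in S}e_{gg'}\quad(S\subseteq V_G,\ |S|=k_G-1),$$
by the analogous polynomials for $H$, and by
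$$(1-x_{gh})\prod_{g'\ne g}(1-e_{gg'}x_{g'h})\prod_{h'\ne h}(1-e_{hh'}x_{gh'})\qquad(g\in V_G,\ h\in V_H).$$
We use only the following fact.

**Lemma 2.1** ([6, Section 3]). *The ideal $I_{\rm sos}$ is the vanishing ideal of the set $\mathcal V\subseteq\{0,1\}^N$ of incidence vectors of triples $(G,H,X)$, where $G\in\mathcal G$, $H\in\mathcal H$, and $X$ is a dominating set of $G\Box H$.*

Given a monomial order, a monomial is *reduced* if it is not the leading monomial of any element of $I_{\rm sos}$. The leading monomials of the reduced Gröbner basis are the non-reduced monomials that are minimal under divisibility. They occur as leading monomials in every Gröbner basis for that order; see [4].

Since $z^2-z\in I_{\rm sos}$, each of them is square-free or the square of a variable, and all reduced monomials are square-free. So the reduced basis has at most $2^N+N$ elements and degree at most $\max\{N,2\}$.

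## 3 Leading Monomials as an Extension Problem

We first isolate two properties of a set of variables that do not depend on the monomial order.

**Definition 3.1.** A set $T$ of variables is *blocked* if some $0/1$ assignment to $T$ extends to no point of $\mathcal V$. It is *free* if the variables outside $T$ can be fixed so that all $2^{|T|}$ assignments to $T$ give points of $\mathcal V$.

These are the non-shattered and the strongly shattered sets of $\mathcal V$. Their connection with Gröbner bases is well known [1, 13], and we include the short proof.

**Lemma 3.2.** *For every monomial order the following hold.*

1. *If $T$ is blocked, then $z^T$ is not reduced. If $T$ is free, then $z^T$ is reduced.*
2. *Let $R\subseteq T$. If $T$ is blocked and $T\setminus\{r\}$ is free for all $r\in R$, then the reduced Gröbner basis has an element with leading monomial $z^{T'}$, where $R\subseteq T'\subseteq T$.*

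*Proof.* If the assignment $(a_z)_{z\in T}$ does not extend, then $\prod_{z\in T}(z-1+a_z)$ vanishes on $\mathcal V$. This polynomial has leading monomial $z^T$.

Now let $T$ be free, and suppose that $f\in I_{\rm sos}$ has leading monomial $z^T$. Using $z^2-z$, we may assume that $f$ is multilinear. No other monomial of $f$ is divisible by $z^T$. Fixing the variables outside $T$ as in Definition 3.1 therefore leaves a nonzero multilinear polynomial that vanishes on $\{0,1\}^T$. This is impossible.

For part 2, some leading monomial $z^{T'}$ of the reduced basis divides $z^T$. It divides none of the reduced monomials $z^{T\setminus\{r\}}$, so $R\subseteq T'$. ∎

**Example 3.3.** Let $D_H=\{u_1,u_2\}$ and $O_H=\{v\}$. The class $\mathcal H$ consists of two graphs, whose only edges are $u_1v$ and $u_2v$ respectively. The set $\{e_{u_1u_2}\}$ is blocked. The set $\{e_{u_1v}\}$ is neither blocked nor free. Indeed $e_{u_1v}+e_{u_2v}-1\in I_{\rm sos}$, and the order decides which of these two variables is reduced. □

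**Definition 3.4.** A set $Z$ of variables is *rich* if, for every monomial order and every $S\subseteq Z$, the reduced Gröbner basis of $I_{\rm sos}$ has an element with leading monomial $z^T$ such that $T\cap Z=S$.

If $Z$ is rich, then every Gröbner basis has at least $2^{|Z|}$ elements and degree at least $|Z|$. Our main result is that almost all variables indexed by pairs in $O_G\cup O_H$ form a rich set.

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Let $k_H\ge4$, and let $k_G\ge4$ or $k_G=n_G$. If $j\ge C$, then there is a rich set $Z$ with*
$$|Z|\ \ge\ \binom j2-Cj^{3/2}\log j .$$

**Corollary 3.6.** *Under the hypotheses of Theorem 3.5, put*
$$r=N-|Z|=O\bigl(n^{3/2}\log n+(k_G+k_H)n\bigr).$$
*The following hold for every monomial order.*

1. *If $k_G+k_H=o(n)$, the reduced Gröbner basis has $2^{(1-o(1))N}$ elements and degree $(1-o(1))N$.*
2. *If $r\le d\le N/2$, at least $\binom Nd^{1-3r/d}$ of its elements have a leading monomial of degree at most $d$.*

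*Proof.* In part 1 we have $r=o(N)$, and the upper bounds are those of Section 2.3. For part 2, every $S\subseteq Z$ of size $d-r$ gives a different leading monomial of degree at most $d$. The number of such sets is
$$\binom{N-r}{d-r}=\binom Nd\binom dr\Big/\binom Nr\ \ge\ \binom Nd\Bigl(\frac d{eN}\Bigr)^r .$$
Now use $eN/d\le(N/d)^3$ and $(N/d)^d\le\binom Nd$. ∎

So truncating the basis at a degree $d\le N/2$ with $r=o(d)$ still leaves essentially as many elements as there are square-free monomials of that degree.

For comparison, let $n_G=n_H$ and $k_G+k_H=o(n)$. There are $2^{(1/2+o(1))N}$ pairs of graphs on $V_G$ and $V_H$. Each pair has only $2^{o(N)}$ vertex sets of size at most $k_G$, $k_H$ and $k_Gk_H$ in $G$, $H$ and $G\Box H$ respectively. Exhaustive search therefore decides the conjecture for the class in $2^{(1/2+o(1))N}$ steps.

## 4 The Construction

### 4.1 Overview of the Construction

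We place a nearly arbitrary pattern $R$ on most of the vertices. The remaining $O(\sqrt j\log j)$ vertices of $O_G\cup O_H$ are used to make every pair in $R$ essential in the sense of Lemma 3.2. There are four steps.

- Step 1: Encode $R$ as an unsatisfiable formula that becomes satisfiable when any pair is deleted from $R$.
- Step 2: Turn the formula into a graph, whose extensions in $\mathcal H$ give satisfying assignments.
- Step 3: Couple two such graphs through the variables $x_{gh}$.
- Step 4: Count the patterns.

Step 1 uses Berger's unordered code [2] and Tseitin's encoding of circuits [16]. The grid arrangement in Step 2 is in the spirit of the sparsification lower bounds in [10]. To distinguish them from the variables of the polynomial ring, we call the Boolean variables of a formula *atoms*.

### 4.2 Encode a Pattern as a Formula

Let $q\ge2$, $\lambda=\lceil\log q\rceil$ and $\tau=q-\lambda$. Give the position $p\in[q]=\{1,\dots,q\}$ weight $2^{p-1}$ if $p\le\lambda$, and weight $1$ otherwise. Since $\tau<2^\lambda$, every subset of $\{\lambda+1,\dots,q\}$ can be completed by positions from $[\lambda]$ to a set of weight exactly $\tau$.

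Take $m\le q$ disjoint *blocks* $B_i=\{v_{i1},\dots,v_{iq}\}$ and nonempty sets $J_1,J_2\subseteq[m]$. Put
$$M=\bigcup_{i\in J_1}B_i,\qquad W=\bigcup_{b\in J_2}B_b .$$
For $i\in J_1$ and $b\in J_2$ with $i<b$, and for $l\in[q]$, the $q$ pairs $\{v_{il},v_{bp}\}$ with $p\in[q]$ form a *cell*. Different cells are disjoint. The pair $\{v_{il},v_{bp}\}$ has the weight of $p$, and it is *ordinary* if $p>\lambda$.

A *pattern* is a subset $R$ of the union of the cells. It is *balanced* if it has weight exactly $\tau$ in every cell, and *light* if it has weight less than $\tau$ in some cell. We record two properties:

- Every set of ordinary pairs is the set of ordinary pairs of a balanced pattern.
- A balanced pattern is not light, but it becomes light when any one pair is deleted.

Introduce atoms $\eta$, $\rho_i$ ($i\in J_1$), $\beta_b$ ($b\in J_2$), and $\kappa_l,\pi_p$ ($l,p\in[q]$). Consider the following condition.

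> **(P)** Either $\eta$ is false, or there are $i<b$ and $l$ such that $\rho_i,\kappa_l,\beta_b$ are the only false atoms among the $\rho$'s, $\kappa$'s and $\beta$'s, and the positions $p$ with $\pi_p$ true have total weight less than $\tau$.

A circuit with $O(q\log q)$ gates checks (P), by scanning the atoms with a bounded number of binary counters. Add one atom and $O(1)$ clauses for each gate, and a clause asserting the output. Then give each atom $y$ a partner $\bar y$, replace the literal $\neg y$ by $\bar y$ throughout, and add the clauses $y\vee\bar y$ and $\neg y\vee\neg\bar y$.

This yields a set $K$ of $O(q\log q)$ atoms, including the original ones, and a list of $O(q\log q)$ clauses on $K$. Each clause is *positive* (no negated atom) or *negative* (only negated atoms). An assignment to the original atoms extends to one satisfying the list exactly when (P) holds. We identify a clause with its set of atoms.

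The formula $\Phi(R)$ has the atoms $M\cup K$ and the following clauses.

- **(C1)** The list just constructed.
- **(C2)** The clauses $\neg v_{il}\vee\neg\rho_i$ and $\neg v_{il}\vee\neg\kappa_l$ for $v_{il}\in M$.
- **(C3)** For each $w=v_{bp}\in W$, the positive clause
$$Q_w=\{\beta_b,\pi_p\}\cup\{v\in M\setminus\{w\}:\{v,w\}\notin R\}.$$

Only (C3) depends on $R$. We write $\Phi^+(R)$ for the formula in which the unit clause $\eta$ is added to (C1).

**Lemma 4.1.** *The formula $\Phi(R)$ always has a satisfying assignment with $\eta$ false. It has one with $\eta$ true if and only if $R$ is light.*

*Proof.* For the first claim, make $\eta$ and all atoms of $M$ false, make all $\beta_b$ true, and extend to $K$.

Suppose that a satisfying assignment has $\eta$ true, and let $i,l,b$ be as in (P). By (C2), every atom of $M$ other than $v_{il}$ is false. If $\{v_{il},v_{bp}\}\in R$, then $\pi_p$ is the only atom of $Q_{v_{bp}}$ that can be true, so it is true. By (P), the weight of $R$ in this cell is less than $\tau$.

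Conversely, let the cell given by $i,l,b$ have weight less than $\tau$. Make $\eta$ true, and make $v_{il}$ the only true atom of $M$. Make $\rho_i,\kappa_l,\beta_b$ the only false atoms of their kinds. Make $\pi_p$ true exactly when $\{v_{il},v_{bp}\}\in R$. Then (P) and (C2) hold. A clause $Q_w$ is satisfied by its $\beta$-atom if $w\notin B_b$, and by $\pi_p$ or $v_{il}$ if $w=v_{bp}$. ∎

### 4.3 Turn the Formula into a Graph

In this subsection $J_1\subseteq J_2$, so $M\subseteq W$. We work with one factor and write $D,O,k$ for $D_H,O_H,k_H$, where $k\ge4$. The construction applies to both $\Phi(R)$ and $\Phi^+(R)$. The *internal* clauses are (C1), (C2), and the $Q_w$ with $w\in M$.

Choose a *core* $D^0=\{u_1,u_2,u_3,u_4\}\subseteq D$. Place the set
$$Y=M\cup K\cup\{o_1,o_2,o_3,o_4\}$$
inside $O$, where the $o_\alpha$ are new vertices, and put $\Lambda=\{\eta,o_1,o_3,o_4\}$.

We now define *left probes* and *right probes*, which are vertices of $O$. Each probe $a$ has a *window* $U_a\subseteq Y$. Certain pairs $(a,a')$ of a left and a right probe are *active*, and the *test set* of such a pair is $U_a\cap U_{a'}$. All probes are new vertices, except for the left probes in (c).

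**(a)** Take one left probe with window $Y$. It forms an active pair with a right probe $a'_E$ with window $E$, for each of the following sets $E$:

- $\{o_\alpha,o_{\alpha'}\}$ for $\alpha\ne\alpha'$;
- $\{y,o_3\}$ and $\{y,o_4\}$ for $y\in K$;
- $Q\cup\{o_1\}$ for each positive clause $Q$ of (C1), and $Q\cup\{o_2\}$ for each negative one.

**(b)** For each $i\in J_1$, take four left probes with windows
$$B_i\cup\{o_3\},\quad B_i\cup\{o_4\},\quad B_i\cup\{\rho_i,o_2\},\quad B_i\cup\{\kappa_1,\dots,\kappa_q,o_2\}.$$
For each $l\in[q]$, take a right probe with window
$$\{v_{il},\rho_i:i\in J_1\}\cup\{\kappa_l,o_2,o_3,o_4\}.$$
All pairs of a left and a right probe from (b) are active. Their test sets are $\{v_{il},o_3\}$, $\{v_{il},o_4\}$, $\{v_{il},\rho_i,o_2\}$ and $\{v_{il},\kappa_l,o_2\}$.

**(c)** Each $w\in M$ is itself a left probe, with window $Q_w\cup\{\eta,o_1,o_2,o_3,o_4\}$. Take one further right probe with window $Y\setminus\{\eta,o_2,o_3,o_4\}$. Each $w$ forms an active pair with this probe, with $a'_{\{o_1,o_4\}}$ and with $a'_{\{\eta,o_3\}}$. The test sets are $Q_w\cup\{o_1\}$, $\{o_1,o_4\}$ and $\{\eta,o_3\}$.

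Altogether, the test sets are exactly the following:

- the pairs $\{o_\alpha,o_{\alpha'}\}$;
- the pairs $\{y,o_3\}$ and $\{y,o_4\}$ for $y\in M\cup K$;
- the internal clauses, with $o_1$ added to the positive ones and $o_2$ to the negative ones.

Finally, reserve in $O$ two *tags* for each right probe, two sets $\Gamma,\Gamma'$ of four vertices each, and a *hub* $\omega$. The vertices used outside $M$ do not depend on $R$. Their number is at most $c_0q\log q$ for an absolute constant $c_0$, and we assume $|O|\ge|M|+c_0q\log q$.

The graph $F(R)$ on $D\cup O$ has the following edges.

1. The core is a clique.
2. A left probe $a$ is joined to $\Gamma$, to $Y\setminus(U_a\cup\{a\})$, and to the tags of the right probes with which it forms an active pair.
3. A right probe $a'$ is joined to every other vertex of $O$, except those of $U_{a'}$, those of $\Gamma$, and its own two tags.

For distinct $v,w\in M$, both $v\notin U_w$ and $w\notin U_v$ are equivalent to $\{v,w\}\in R$. Hence the edges of $F(R)$ inside $M$ are exactly the pairs of $R$ inside $M$, and no other edge depends on $R$. Also, no probe dominates a vertex of its own window. This gives the following property.

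> **(∗)** Let $a$ be a left probe and $a'$ a right probe. If $(a,a')$ is active, the vertices of $O$ dominated in $F(R)$ by neither of them are exactly those of $U_a\cap U_{a'}$. If it is not active, neither of them dominates a tag of $a'$.

**Lemma 4.2.** *Let $H\in\mathcal H$ contain $F(R)$. The core can be renumbered so that the following hold, where an atom is called true if it is adjacent to $u_2$.*

1. *All internal clauses are satisfied.*
2. *None of $o_1,o_3,o_4$ is adjacent to $u_2$.*
3. *No vertex of $M$ is adjacent to a vertex of $\Lambda$.*

*Proof.* For $y\in O$, let $c(y)=\{1,2,3,4\}$ if $y$ has a neighbour in $D\setminus D^0$. Otherwise let $c(y)$ be the set of $\alpha$ such that $y$ is adjacent to $u_\alpha$. Since $D$ dominates $H$, no $c(y)$ is empty.

Let $(a,a')$ be active and let $\alpha\in[4]$. The set $\{a,a',u_\alpha\}\cup(D\setminus D^0)$ has $k-1$ elements, so it fails to dominate some vertex. It dominates $D$, because the core is a clique. By (∗) it also dominates $O\setminus(U_a\cap U_{a'})$. Therefore
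$$\text{some }y\in U_a\cap U_{a'}\text{ has }\alpha\notin c(y)\text{ and is not adjacent to }a.\tag{1}$$

By (1), the four sets $c(o_\alpha)$ are pairwise disjoint. They are nonempty, so after renumbering the core we have $c(o_\alpha)=\{\alpha\}$. This proves part 2.

Applying (1) to $\{y,o_3\}$ and $\{y,o_4\}$ shows that $c(y)\subseteq\{1,2\}$ for every atom $y$. So $y$ is true exactly when $2\in c(y)$. For a positive internal clause, (1) with $\alpha=1$ gives an atom with $1\notin c(y)$, and this atom is true. For a negative one, (1) with $\alpha=2$ gives a false atom. This proves part 1.

For part 3, let $w\in M$ and $y\in\Lambda$. By (c), the probe $w$ belongs to an active pair with a two-element test set $\{y,y'\}$. Apply (1) with some $\alpha\in c(y')$. The vertex it provides must be $y$, so $y$ is not adjacent to $w$. ∎

**Lemma 4.3.** *Given an assignment satisfying the internal clauses, there is an edge set $E^*$, disjoint from that of $F(R)$, with the following properties.*

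1. *Every graph that contains $E^*$ and is contained in $F(R)\cup E^*$ belongs to $\mathcal H$.*
2. *The set $E^*$ contains the edges $o_\alpha u_\alpha$, the edges $yu_2$ for all true atoms $y$, and the edges $\omega v$ for all $v\in M$.*

*Proof.* Colour $O$ with colours $1,2,3,4$ as follows. True atoms get colour $2$, false atoms get colour $1$, and $o_\alpha$ gets colour $\alpha$. The two tags of each right probe get different colours. Each of $\Gamma,\Gamma'$ gets all four colours. The other vertices are coloured arbitrarily. No test set is monochromatic.

Let $E^*$ join each vertex of colour $\alpha$ to $u_\alpha$, and join $\omega$ to $M$. None of these edges is in $F(R)$, and $D$ dominates every graph containing $E^*$. Deleting edges cannot decrease the domination number, so it remains to show that $F(R)\cup E^*$ has no dominating set of size $k-1$.

Such a set would consist of the $k-4$ isolated vertices of $D\setminus D^0$ and three more vertices. Observe that:

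- a vertex outside the core dominates at most one core vertex;
- a vertex that is not a left probe dominates at most one vertex of $\Gamma$;
- a vertex that is not a right probe dominates at most one vertex of $\Gamma'$.

Each of $D^0,\Gamma,\Gamma'$ has four elements. So the three vertices are a core vertex $u_\alpha$, a left probe $a$ and a right probe $a'$. The edges of $E^*$ join no probe to $Y$ or to a tag. By (∗), two vertices of different colours are dominated by neither $a$ nor $a'$. The vertex $u_\alpha$ dominates at most one of them, a contradiction. ∎

### 4.4 Couple the Two Factors

Let $k_G,k_H\ge4$. Place blocks $B_1,\dots,B_{m_H}$ in $O_H$ and blocks $B_{m_H+1},\dots,B_m$ in $O_G$, with $0<m_H<m\le q$. Assume that each of $O_G,O_H$ has at least $c_0q\log q$ further vertices. We carry out the construction twice, and mark its objects with $G$ or $H$.

- For $H$, take $J_1=[m_H]$ and $J_2=[m]$.
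- For $G$, take $J_1=J_2=[m]\setminus[m_H]$.

The cells of the two constructions together partition the pairs of vertices lying in different blocks. A set $R$ of such pairs thus gives two patterns, two formulas $\Phi_G,\Phi_H$, and two graphs $F_G,F_H$. We call $R$ balanced if both patterns are balanced, and light if at least one is light.

All clauses of $\Phi_G$ are internal. The clauses of $\Phi_H$ that are not internal are the $Q^H_g$ with $g\in M_G$. We enforce these in the rows of the product. Let $\Omega\subseteq V_G\times V_H$ be the union of
$$D_G^0\times\Lambda_H,\qquad \Lambda_G\times D_H^0,\qquad \bigl(V_G\setminus(D_G^0\cup M_G)\bigr)\times(V_H\setminus D_H^0),$$
and the sets
$$\{g\}\times\bigl(Q_g^H\cup\{o_1^H,o_3^H,o_4^H\}\bigr)\qquad(g\in M_G).$$
Let $T(R)$ consist of the edge variables of $F_G$ and $F_H$, and of the $x_{gh}$ with $gh\notin\Omega$.

For $g\in M_G$ and $v\in M_H$, we have $x_{gv}\in T(R)$ exactly when $\{v,g\}\in R$. Together with the description of $F_G$ and $F_H$, this gives
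$$T(R)=R\cup T_0,\tag{2}$$
where $T_0$ does not depend on $R$ and contains no pair of vertices from different blocks.

**Lemma 4.4.** *If $R$ is balanced, then $T(R)$ is blocked. If $R$ is light, then $T(R)$ is free.*

*Proof.* Let $R$ be balanced. Set the edge variables in $T(R)$ to $1$ and its other variables to $0$. Suppose that this extends to a triple $(G,H,X)$ in $\mathcal V$. Then $G\supseteq F_G$, $H\supseteq F_H$ and $X\subseteq\Omega$. Apply Lemma 4.2 to both factors. Renumbering the cores does not change $\Omega$.

The vertex $u_2^Gu_2^H$ is not in $\Omega$. Its row meets $\Omega$ only in the columns $\Lambda_H$, and its column meets $\Omega$ only in the rows $\Lambda_G$. Since it is dominated, Lemma 4.2(2) shows that $\eta_G$ or $\eta_H$ is true.

If $\eta_G$ is true, then $\Phi_G$ is satisfied with $\eta_G$ true, contrary to Lemma 4.1. So $\eta_H$ is true. Let $g\in M_G$. The vertex $gu_2^H$ is not in $\Omega$, and by Lemma 4.2(3) it has no neighbour in $\Omega$ within its column. It is therefore dominated within its row. By Lemma 4.2(2), some atom of $Q_g^H$ is true. Thus all of $\Phi_H$ is satisfied with $\eta_H$ true, again contrary to Lemma 4.1. Hence $T(R)$ is blocked.

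Now let $R$ be light. By Lemma 4.1, both formulas can be satisfied so that at least one of $\eta_G,\eta_H$ is true. Take $E_G^*$ and $E_H^*$ from Lemma 4.3. Outside $T(R)$, set the variables of these edges and the $x_{gh}$ with $gh\in\Omega$ to $1$, and all other variables to $0$.

Whatever values are given to $T(R)$, the resulting graphs lie in $\mathcal G$ and $\mathcal H$. It remains to check that $\Omega$ dominates every vertex $gh$ using only edges of $E_G^*$ and $E_H^*$.

- Let $h\notin D_H^0$. If $g\in M_G$, use $\omega_Gh$. If $g=u_\alpha^G$, use $o_\alpha^Gh$. Otherwise $gh\in\Omega$.
- Let $h=u_\alpha^H$ and $g\notin D_G^0$. Use $go_\alpha^H$, unless $g\in M_G$ and $\alpha=2$. In that case use $gy$ for a true atom $y\in Q_g^H$.
- Let $g\in D_G^0$ and $h\in D_H^0$. If $\eta_H$ is true, then $h$ has a neighbour $y\in\Lambda_H$, and we use $gy$. If $\eta_G$ is true, argue symmetrically.

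Hence $T(R)$ is free. ∎

### 4.5 Count the Patterns

*Proof of Theorem 3.5.* Put $q=\lceil\sqrt j\,\rceil$ and
$$m_G=\max\Bigl\{0,\Bigl\lfloor\frac{j_G-c_0q\log q}{q}\Bigr\rfloor\Bigr\},$$
and define $m_H$ likewise. Then $m=m_G+m_H\le q$, and $m>0$ for large $j$. If $m_G>0$, then $k_G<n_G$, so $k_G\ge4$ by hypothesis. Place $m_G$ blocks in $O_G$ and $m_H$ blocks in $O_H$.

If both numbers are positive, define $T(R)$ as in Section 4.4.

Otherwise all blocks lie in one factor, which we may take to be $H$. In this case use $J_1=J_2=[m]$ and the formula $\Phi^+(R)$, all of whose clauses are internal. Let $T(R)$ be the set of edge variables of $F(R)$. Then (2) holds, and so do the conclusions of Lemma 4.4. Indeed, for balanced $R$, Lemmas 4.1 and 4.2 show that no graph of $\mathcal H$ contains $F(R)$. For light $R$, use Lemmas 4.1 and 4.3, fix any $G\in\mathcal G$, and set all $x_{gh}$ to $1$.

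Let $Z$ be the set of ordinary pairs. Given $S\subseteq Z$, choose a balanced $R$ with $R\cap Z=S$. Then $T(R)$ is blocked. For each $r\in R$, equation (2) gives $T(R)\setminus\{r\}=T(R\setminus\{r\})$, and this set is free. Lemma 3.2 provides a leading monomial $z^{T'}$ of the reduced basis with $R\subseteq T'\subseteq T(R)$. By (2) we have $T'\cap Z=S$. So $Z$ is rich.

A pair in $O_G\cup O_H$ fails to be ordinary for one of three reasons:

- It contains one of the $O(q\log q)$ vertices outside the blocks. There are $O(jq\log q)$ such pairs.
- It lies inside a block. There are at most $jq$ such pairs.
- It occupies one of the first $\lambda$ positions of a cell. There are at most $jm\lambda$ such pairs.

The total is $O(j^{3/2}\log j)$. ∎

## 5 Bounds for Small Domination Numbers

Section 4 needs four vertices in the fixed dominating set. If we give up the sharp constant in the exponent, two vertices in one factor are enough.

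### 5.1 Bounds for $k_H\ge2$

Fix distinct $u_1,u_2\in D_H$. Let $\mathcal E=(E_g)_{g\in A}$ be a family of subsets of $O_H$, indexed by a nonempty set $A\subseteq O_G$. It is *2-colourable* if $O_H$ has a colouring with colours $1,2$ in which every $E_g$ contains both colours. Put
$$\Omega=\bigcup_{g\in A}\bigl(\{g\}\times E_g\bigr)\ \cup\ (V_G\setminus A)\times(V_H\setminus\{u_1,u_2\}).$$
Let $T(\mathcal E)$ consist of the $e_{hh'}$ with $h,h'\in O_H$ and the $x_{gh}$ with $gh\notin\Omega$.

**Lemma 5.1.** *The set $T(\mathcal E)$ is free if $\mathcal E$ is 2-colourable, and blocked otherwise.*

*Proof.* Set the edge variables in $T(\mathcal E)$ to $1$ and its other variables to $0$, and suppose that this extends to a point of $\mathcal V$. No $y\in O_H$ is adjacent to both $u_1$ and $u_2$, since otherwise $\{y\}\cup(D_H\setminus\{u_1,u_2\})$ would dominate $H$. The columns $u_1,u_2$ do not meet $\Omega$, so each $E_g$ contains a neighbour of $u_1$ and a neighbour of $u_2$. Colouring by adjacency to $u_1$ shows that $\mathcal E$ is 2-colourable.

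Conversely, take a 2-colouring. Join the vertices of colour $\alpha$ to $u_\alpha$, and include no other edge meeting $D_H$. No vertex dominates both $u_1$ and $u_2$, so the graph lies in $\mathcal H$ for every choice of edges inside $O_H$. Let $G$ be a star with centre $g_0\in D_G$ and leaves $O_G$, together with isolated vertices. Set $x_{gh}=1$ on $\Omega$.

Each vertex $gu_\alpha$ is dominated within its row, by a vertex of colour $\alpha$. Any other vertex $gh$ lies in $\Omega$ or is adjacent to $g_0h\in\Omega$. So $T(\mathcal E)$ is free. ∎

**Theorem 5.2.** *Let $k_H\ge2$ and $k_G\ge1$, and put $\mu=\min\{j_G,j_H\}$.*

1. *There are absolute constants $c,\mu_0>0$ such that, for $\mu\ge\mu_0$, there is a rich set of at least $c\mu^2$ variables.*
2. *For fixed $k_G,k_H$ and any choice of monomial orders, it is NP-hard to decide, given $V_G$, $V_H$ and $T$, whether $z^T$ is reduced. This remains true if $n_G=n_H$.*

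*Proof.* For part 1, use Section 4.2 with $m=q$, $J_1=\{1,\dots,\lfloor q/2\rfloor\}$ and $J_2=[q]\setminus J_1$. On the vertex set $M\cup K\cup\{o_1,o_2\}$, let $\mathcal E(R)$ consist of $\{o_1,o_2\}$ and the clauses of $\Phi^+(R)$, with $o_1$ added to the positive clauses and $o_2$ to the negative ones. Reading the colour of $o_2$ as "true", we see that $\mathcal E(R)$ is 2-colourable exactly when $\Phi^+(R)$ is satisfiable. By Lemma 4.1, this happens exactly when $R$ is light.

There are $O(q^2)$ vertices and $O(q^2)$ sets. So for some $q=\Theta(\sqrt\mu)$ we can place the vertices in $O_H$ and index the sets by vertices of $O_G$. We place $W$ in $O_G$ and let $w$ index $Q_w\cup\{o_1\}$. Then $T(\mathcal E(R))$ is the union of $R$ and a fixed set that is disjoint from all cells.

By Lemma 5.1, the argument of Section 4.5 shows that the ordinary pairs form a rich set. Their number is $\lfloor q/2\rfloor\lceil q/2\rceil\,q(q-\lambda)=\Theta(\mu^2)$.

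For part 2, Lemmas 3.2 and 5.1 show that $z^{T(\mathcal E)}$ is reduced if and only if $\mathcal E$ is 2-colourable. Deciding 2-colourability of a family of sets is NP-complete [11]. Unused vertices can be added to make $n_G=n_H$. ∎

### 5.2 The Case $k_G=k_H=1$ and the Dichotomy

The following bound is due to Gaar and Siebenhofer [8] for a degree-lexicographic order. We include an argument that covers every order.

**Proposition 5.3.** *If $k_G=k_H=1$, the reduced Gröbner basis has at most $N+n+n_Gn_H2^{n-2}$ elements.*

*Proof.* Consider two kinds of sets of variables. The first kind is a single edge variable at the vertex of $D_G$ or of $D_H$. The second kind consists of some $x_{gh}$ and one variable from each of the $n-2$ pairs $\{e_{gg'},x_{g'h}\}$ and $\{e_{hh'},x_{gh'}\}$.

Each such set is blocked by the all-zero assignment. A set that contains none of them is free, as one sees by setting all other variables to $1$. So the leading monomials of the reduced basis are among the monomials of these sets and the squares of the variables. ∎

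Combining Theorem 5.2, Proposition 5.3 and the trivial upper bound, and exchanging the factors if necessary, we obtain the dichotomy.

**Corollary 5.4.** *Fix $k_G,k_H\ge1$ and let $n_G=n_H\to\infty$. For every monomial order, the reduced Gröbner basis of $I_{\rm sos}$ has $2^{O(n)}$ elements if $k_G=k_H=1$, and $2^{\Theta(n^2)}$ elements otherwise.*

## 6 Conclusions and Future Work

For domination numbers that are at least $4$ and of order $o(n)$, the Gröbner basis on which the method of [6] rests is as large as that of any Boolean ideal in $N$ variables, up to a factor $1+o(1)$ in the exponent. Neither a different monomial order nor a better algorithm can change this. Moreover, unless $\mathrm P=\mathrm{NP}$, no fixed pair of domination numbers other than $(1,1)$ admits a description of the basis from which reduced monomials can be recognised in polynomial time.

These bounds are asymptotic, and they say nothing about the truth of Vizing's conjecture. Certificates may still be found by hand, or by semidefinite programs that avoid a Gröbner basis, a possibility noted in [8]. Our results indicate that progress on large parameters will have to come from such routes, or from a low-degree part of the basis.

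Two questions remain. We have not determined the constant in the exponent of Corollary 5.4 when the smaller domination number is at most $3$. Also, Corollary 3.6 gives no information on bases truncated at degrees below $n^{3/2}\log n$, and it would be useful to know their size.
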